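# Exact rates in the central limit theorem for the centered Wasserstein distance on the line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a nondegenerate real random variable with finite variance. Del Barrio, Giné and Matrán proved that the Wasserstein distance between the empirical and the true distributions, centered at its mean and multiplied by $\sqrt n$, converges in law. We show that, for $2<p\le4$, the Kolmogorov distance to the limit is $O(n^{-(1-2/p)})$ if and only if $\Pr\{|X|>t\}=O(t^{-p})$. Thus the Berry–Esseen rate $n^{-1/2}$ holds exactly when $X$ has a weak fourth moment, and the best exponent under a third moment is $1/3$. For tails asymptotic to a power of index $p\in(2,4)$ we find the leading term of the error. The proofs rest on an Edgeworth-type expansion whose correction term is a Poisson covariance.

## 1. Introduction

Let $X,X_1,X_2,\dots$ be i.i.d. nondegenerate random variables with cdf $F$ and quantile function $Q$, and let $F_n$ be the empirical cdf of the first $n$ of them. The $L_1$-Wasserstein distance between $F_n$ and $F$ is $Z_n/n$, where
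$$Z_n=n\int_{-\infty}^\infty|F_n(t)-F(t)|\,dt .$$
Del Barrio, Giné and Matrán (1999), hereafter BGM, proved in their Theorem 5.1 that $\mathbb EX^2<\infty$ implies
$$T_n:=\frac{Z_n-\mathbb EZ_n}{\sqrt n}\to_d T:=\int_{-\infty}^\infty\big(|B(F(t))|-\mathbb E|B(F(t))|\big)\,dt. \tag{1.1}$$
Here $B$ is a Brownian bridge, and the integral is a limit, in every $L_r$, of truncated integrals. We ask how fast this convergence is. Let $G$ be the cdf of $T$, and put
$$\Delta_n=\sup_x|\Pr\{T_n\le x\}-G(x)|,\qquad \Lambda_{p,\infty}(X)=\sup_{t>0}t^p\Pr\{|X|>t\}.$$

The hypothesis in (1.1) is that of the classical central limit theorem, so one might expect the classical rates. For sums, a third moment gives the rate $n^{-1/2}$. For $2<p<3$, the rate $n^{-(p/2-1)}$ is equivalent to $\Lambda_{p,\infty}(X)<\infty$ [Ibragimov (1966)]. The Wasserstein distance converges more slowly.

**THEOREM 1.1.** *Let $\mathbb EX^2<\infty$ and $2<p\le4$. Then*
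$$\Delta_n=O\big(n^{-(1-2/p)}\big)\quad\text{if and only if}\quad\Lambda_{p,\infty}(X)<\infty .$$

No regularity of $F$ is assumed. The lower bound concerns every distribution with finite variance: for instance, $\limsup\sqrt n\,\Delta_n=\infty$ whenever $\Lambda_{4,\infty}(X)=\infty$. The range of $p$ cannot be enlarged, since for a two-point distribution $G$ is continuous and $T_n$ has atoms of order $n^{-1/2}$.

The loss comes from the few extreme observations, whose counting process is Poisson and not Gaussian. Let $N$ be a Poisson process of intensity 1, let $M(t)=N(t)-t$, and let $W$ be a Brownian motion. Define
$$D(s,t)=\operatorname{Cov}(|M(s)|,|M(t)|)-\operatorname{Cov}(|W(s)|,|W(t)|).$$
Translating $X$ does not change $Z_n$, so we assume throughout that $0$ is a median of $X$. Set
$$u(t)=F(t)\wedge(1-F(t)),\qquad v(\lambda)=\frac1\lambda\iint_{tt'>0}D\big(\lambda u(t),\lambda u(t')\big)\,dt\,dt' .$$

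**THEOREM 1.2.** *Let $2<p\le4$ and $\gamma=1-2/p$. Assume that $X$ has infinite support and $\Lambda_{p,\infty}(X)<\infty$.*

(a) *$G$ has bounded derivatives of all orders, and $v(\lambda)=O(\lambda^{-\gamma})$. Uniformly in $\lambda\in[n,n+1]$,*
$$\sup_x\Big|\Pr\{T_n\le x\}-G(x)-\tfrac12v(\lambda)G''(x)\Big|=O\big(n^{-\gamma-\eta(p)}+n^{-1/2}\big), \tag{1.2}$$
*where $\eta(p)=(p-2)^2/(1280p)$.*

(b) *If $p<4$ and $t^p\Pr\{\pm X>t\}\to c_\pm$ as $t\to\infty$, then*
$$n^{\gamma}\Delta_n\to\tfrac12K_p\big(c_+^{2/p}+c_-^{2/p}\big)\|G''\|_\infty,\qquad K_p:=\int_0^\infty\!\!\int_0^\infty D(x^{-p},y^{-p})\,dx\,dy\in(0,\infty).$$

For example, for Student's law with $7/2$ degrees of freedom, the sample mean obeys the Berry–Esseen bound, while $\Delta_n\sim cn^{-3/7}$ with $c>0$.

BGM (Theorem 2.1) also showed that centering is unnecessary when $\int\sqrt{F(1-F)}\,dt<\infty$. Let $\Delta_n^0$ be the Kolmogorov distance between the laws of $Z_n/\sqrt n$ and $\int|B(F(t))|\,dt$. The following consequence of Theorem 1.1 shows that, for $p\le4$, omitting the centering halves the exponent.

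**COROLLARY 1.3.** *Let $\int\sqrt{F(1-F)}\,dt<\infty$ and $2<p<\infty$. Then $\Delta_n^0=O(n^{-(1/2-1/p)})$ if and only if $\Lambda_{p,\infty}(X)<\infty$.*

The closest earlier quantitative results are the weighted approximations of Csörgő, Csörgő, Horváth and Mason (1986) and Mason and van Zwet (1987), and the exponential version of Mason (2001). When $\Lambda_{p,\infty}(X)<\infty$, they give couplings of $T_n$ and $T$ with error of order $n^{-(1/2-1/p)}$. So the upper bound in Corollary 1.3 is the expected one, but this error is only the square root of the rate in Theorem 1.1. General rates for norms of sums in Banach spaces, and examples of slow convergence, are surveyed by Bentkus, Götze, Paulauskas and Račkauskas (2000). For extensions of the limit theorems of BGM, see Dedecker and Merlevède (2017) and del Barrio, González-Sanz, Loubes and Rodríguez-Vítores (2025). We know of no earlier characterization of the rate in (1.1).

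The article is organized as follows.

1. The kernel $D$ takes both signs, so $v(\lambda)$ could be small through cancellation. Section 2 gives an exact formula for $D$ and proves that suitable averages of it along rays are positive.
2. Section 3 contains estimates for the empirical process, and Section 4 proves Theorem 1.2 and the upper bound in Theorem 1.1.
3. Section 5 proves the lower bound by a Tauberian argument based on Section 2.
4. Section 6 proves Corollary 1.3.

Several devices are borrowed. Characterizing a rate through a leading term is the method of Ibragimov (1966) and Hall (1982). The use of symmetry to remove the term of order $n^{-1/2}$ is classical; see Götze (1979). Bounding a characteristic function by conditioning on most of the sample is familiar from that work and from van Zwet (1984). The covariance inequality of Lemma 3.1 comes from Newman (1980).

## 2. The Poisson covariance kernel

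For $0<s\le t$, put $\bar D(s,t)=D(s,t)/s$. All constants in this section are absolute.

**PROPOSITION 2.1.** (a) *$|D(s,t)|\le C\min(s,t,1)$.*

(b) *For $0<r\le1$ and $0<\gamma\le1/2$,*
$$\int_0^\infty\bar D(rt,t)\,t^{\gamma-1}\,dt\ge\frac1{100}.$$

Some averaging is necessary in (b), since $D(\frac12,\frac12)=1/\pi-1/e<0$.

Write $\kappa=\sqrt{2/\pi}$ and $P_k(x)=e^{-x}x^k/k!$, with $P_{-1}=0$. Let $\{x\}$ be the fractional part of $x$. The identity
$$q_k(x):=P_k(x)(k/x-1)=P_{k-1}(x)-P_k(x)=P_k'(x)$$
gives the classical formula $h(x):=\mathbb E|M(x)|/x=2P_{\lfloor x\rfloor}(x)$. The function $h$ is continuous, and $h'(x)=-\{x\}h(x)/x$ off the integers.

**LEMMA 2.2.** (a) *For $x\ge1$, we have $h(x)=\kappa x^{-1/2}(1+O(1/x))$ and $h(x)^2\le\kappa^2(x+\frac1{11})/x^2$.*

(b) *For $b\ge0$ and $y\in\mathbb R$, we have $\mathbb E|N(b)-y|\ge\kappa\sqrt{(b-1/4)^+}$.*

PROOF. (a) With $y=\{x\}-1/2$, the functions
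$$\pi_2=\frac{y^2}2-\frac1{24},\qquad\pi_3=\frac{y^3}6-\frac y{24},\qquad\pi_4=\frac{y^4}{24}-\frac{y^2}{48}\le0$$
are successive continuous periodic primitives of $y$. Since $\sqrt x\,h(x)\to\kappa$, integration by parts gives
$$\log\frac{\sqrt x\,h(x)}\kappa=\int_x^\infty\frac{\{z\}-1/2}z\,dz=-\frac{\pi_2(x)}x-\frac{\pi_3(x)}{x^2}-\frac{2\pi_4(x)}{x^3}+6\int_x^\infty\frac{\pi_4(z)}{z^4}\,dz .$$
For $x\ge1$ this is $O(1/x)$, and it is at most $(1+|y|-11y^2)/(24x)\le0.043/x$. Finally, $e^{0.086/x}\le1+(e^{0.086}-1)/x\le1+1/(11x)$.

(b) The left side is smallest when $y$ is an integer median $m$ of $N(b)$. If $m=0$, it equals $b\ge\sqrt{(b-1/4)^+}$.

Let $m\ge1$. Ramanujan's inequality [Szegő (1928)] states that
$$\Pr\{N(m)<m\}+\theta_mP_m(m)=\tfrac12\quad\text{with}\quad\tfrac13<\theta_m<\tfrac12 .$$
Applied at $m+1$, it shows that $z:=b-m<1$. The function $f(x)=\mathbb E|N(m+x)-m|/(2P_m(m))$, $x\ge-m$, satisfies
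$$f(0)=m,\qquad f'(0)=\theta_m,\qquad f''(x)=(1+x/m)^{m-1}e^{-x}.$$
Stirling's formula gives $4P_m(m)^2\ge\kappa^2(1-\frac1{6m})/m$. So it suffices to prove
$$\Big(1-\frac1{6m}\Big)\frac{f(z)^2}m\ge m+z-\frac14. \tag{2.1}$$

If $z\le0$, convexity gives $f(z)\ge m+z/2>0$. Hence $f(z)^2/m\ge m+z$, and (2.1) follows.

If $0<z<1$, then $f''(x)\ge1-x$ on $[0,z]$, so $f(z)^2/m\ge m+2z/3+z^2-z^3/3$. Since $1-\frac1{6m}\ge\frac56$, (2.1) follows from $3-16z+30z^2-10z^3\ge0$. This polynomial is at least $3-16z+22z^2>0$ for $z\le4/5$, and at least $3-16z+20z^2>0$ for $4/5\le z\le1$. □

For $0<s\le t$, let $R(s,t)=s^{-1}\operatorname{Cov}(|M(s)|,|M(t)|)$. Let $a(t)=\mathbb E(|M(t)+1|-|M(t)|)$.

**LEMMA 2.3.** *For $0<s\le t$,*
$$R(s,t)=1-t\,h(s)h(t)-\int_s^th'(x)\,\mathbb E\big|M(t-x)+1-\{x\}\big|\,dx. \tag{2.2}$$
*The function $a$ is nonnegative and decreasing. If $s\le1$, then $a(s)a(t)\le R(s,t)\le3$. If $t\le1$, then $a(t)=1-2te^{-t}$ and*
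$$R(s,t)=1+2te^{-t}-2se^{-s}-4te^{-s-t}. \tag{2.3}$$

PROOF. Fix $t$ and put $\Psi_k(s)=\mathbb E|k+N(t-s)-t|$. Then
$$s^{-1}\mathbb E|M(s)M(t)|=\sum_k\operatorname{sgn}(k-s)\,q_k(s)\Psi_k(s).$$
We have $q_k'=q_{k-1}-q_k$ and $\Psi_k'=\Psi_k-\Psi_{k+1}$, so $(q_k\Psi_k)'=q_{k-1}\Psi_k-q_k\Psi_{k+1}$. For noninteger $s$, the differentiated series therefore telescopes to
$$2q_{\lfloor s\rfloor}(s)\Psi_{\lfloor s\rfloor+1}(s)=h'(s)\,\mathbb E|M(t-s)+1-\{s\}| .$$
The sum is continuous in $s$ and equals 1 at $s=t$. This gives (2.2).

Next, $a(t)=1-2\Pr\{N(t)<\lfloor t\rfloor\}-\{t\}h(t)$. It is continuous, has derivative $(1-\{t\})h'(t)\le0$, and tends to $0$ at infinity.

For $s\le1$ we have $|M(s)|=M(s)+2sI_{N(s)=0}$. Also $\operatorname{Cov}(M(s),|M(t)|)=sa(t)$. Hence
$$R(s,t)=a(t)+2e^{-s}\big(\mathbb E|N(t-s)-t|-\mathbb E|N(t)-t|\big).$$
This gives $R\le3$ and (2.3). The function $b\mapsto\mathbb E|N(b)-t|$ is convex, with derivative $a(t)$ at $b=t$. Thus $R(s,t)\ge(1-2se^{-s})a(t)=a(s)a(t)$. □

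For Brownian motion [Nabeya (1951); see also the correction to BGM],
$$\operatorname{Cov}(|W(s)|,|W(t)|)=\sqrt{st}\,K\big(\sqrt{s/t}\big),\qquad K(\rho)=\frac2\pi\big(\rho\arcsin\rho+\sqrt{1-\rho^2}-1\big).$$
The Taylor coefficients of $K$ are nonnegative, so
$$0\le K(\rho)/\rho^2\le1/\pi+(1-3/\pi)\rho^2. \tag{2.4}$$
We can also write $\bar D(s,t)=R(s,t)-\Gamma(s,t-s,t)$, where
$$\Gamma(s,b,t)=1-\frac2\pi\Big(\frac{\sqrt t-\sqrt b}{\sqrt s}+\arctan\sqrt{b/s}\Big),\qquad\arctan\sqrt{b/s}=\int_s^{s+b}\frac{dx}{2\sqrt{x(s+b-x)}} .$$

PROOF OF PROPOSITION 2.1. (a) Let $s\le t$. Lemma 2.3 covers $s\le1$, so let $s\ge1$. By Lemma 2.2(a) and the Berry–Esseen theorem, uniformly in $b>0$ and $\xi\in[0,1]$,
$$\mathbb E|M(b)+\xi|=bh(b)+\int_0^\xi\mathbb E\operatorname{sgn}(M(b)+y)\,dy=\kappa\sqrt b+O(b^{-1/2}).$$
Insert this in (2.2), integrate the main term by parts, and then use $h(x)=\kappa x^{-1/2}+O(x^{-3/2})$. The main terms give $\Gamma(s,t-s,t)$. The errors are $O((st)^{-1/2})$, because $|h'(x)|\le Cx^{-3/2}$, $\sqrt t-\sqrt{t-s}\le s/\sqrt t$ and
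$$\int_s^tx^{-3/2}(t-x)^{-1/2}\,dx\le2(st)^{-1/2}.$$

(b) We first prove that
$$\bar D(s,t)\ge-\frac1{6\sqrt{st}},\qquad1\le s\le t. \tag{2.5}$$
Put $s'=s-\frac1{11}\ge s/1.1$, $b'=(t-s-\frac14)^+$ and $t'=t+\frac1{11}$. Apply Lemma 2.2(b) in (2.2), recalling that $h'\le0$, and integrate by parts. This gives
$$R(s,t)\ge1-h(s)\big(th(t)-\kappa\sqrt{b'}\big)-\frac\kappa2\int_s^{s+b'}\frac{h(x)\,dx}{\sqrt{s+b'-x}}\ge\Gamma(s',b',t').$$
The second inequality uses first $th(t)\le\kappa\sqrt{t'}$ and then $h(x)\le\kappa(x-\frac1{11})^{-1/2}$, both from Lemma 2.2(a).

The partial derivatives of $\pi\Gamma(\sigma,b,\tau)$ are, in order,
$$\sigma^{-3/2}\Big(\sqrt\tau-\frac{b^{3/2}}{\sigma+b}\Big),\qquad\frac{\sqrt b}{\sqrt\sigma(\sigma+b)},\qquad-\frac1{\sqrt{\sigma\tau}} .$$
Move from $(s,t-s,t)$ to $(s',b',t')$ one coordinate at a time, in this order.

- In the first move $\sigma+b\le t$, so the derivative is at most $\sigma^{-3/2}(t^{3/2}-(t-s)^{3/2})/t\le\frac32s\,\sigma^{-3/2}t^{-1/2}$.
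- In the second move $b+2s'\ge t$, so the derivative is at most $(s'(b+2s'))^{-1/2}\le(s't)^{-1/2}$.
- In the third move the derivative has modulus at most $(s't)^{-1/2}$.

The total decrease of $\Gamma$ is therefore at most
$$\frac1{\pi\sqrt{st}}\Big(\frac3{22}(1.1)^{3/2}+\Big(\frac14+\frac1{11}\Big)(1.1)^{1/2}\Big)<\frac{0.515}{\pi\sqrt{st}}<\frac1{6\sqrt{st}},$$
which proves (2.5).

For the range $t\le1$ we need two values of $A_j=\int_0^1t^{1/2}e^{-jt}dt=\sum_{k\ge0}(-j)^k/(k!(k+3/2))$:
$$A_1=0.37894\ldots,\qquad A_2=0.23140\ldots.$$
On $(0,1]$ we have $\bar D(rt,t)\ge a(t)^2-(1-2/\pi)$. This minorant is decreasing. Its integral against $t^{-1/2}dt$ is positive, because
$$\int_0^1a(t)^2t^{-1/2}dt=2-4A_1+3A_2-2e^{-2}>0.9>2(1-2/\pi).$$
By Chebyshev's integral inequality, the integral stays nonnegative when we multiply the minorant by the nonnegative decreasing function $t^{\gamma-1/2}-1$. Hence
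$$\int_0^1\bar D(rt,t)t^{\gamma-1}dt\ge\int_0^1\bar D(rt,t)t^{-1/2}dt .$$

For $1<t\le1/r$ use $R\ge0$, and for $t>1/r$ use (2.5). Both lower bounds for $\bar D$ are negative, and $t^{\gamma-1}\le t^{-1/2}$ there. Altogether,
$$\int_0^\infty\bar D(rt,t)t^{\gamma-1}dt\ge J(r)-\frac{2K(\sqrt r)}r-\frac13,\qquad J(r):=\int_0^1R(rt,t)t^{-1/2}dt. \tag{2.6}$$
By (2.3), $\partial_s^2R=e^{-s}(4-2s-4te^{-t})>0$, so $J$ is convex. Moreover,
$$J(1)=2-4A_2>1.074,\qquad J'(1)=A_1+3A_2-2e^{-1}-2e^{-2}<0.07<2(1-3/\pi).$$
By the tangent line at $r=1$ and (2.4), the right side of (2.6) is at least $1.074-2(1-2/\pi)-1/3>0.01$. □

## 3. Estimates for the empirical process

From now on, $C$ and $c$ are positive constants that may depend on $F$ and $p$, and $n$ is large. Take $X_i=Q(U_i)$ with $U_i$ independent and uniform on $(0,1)$. Then $\sqrt n(F_n-F)=\alpha_n\circ F$, where $\alpha_n$ is the uniform empirical process. The letter $S$ stands for either $\alpha=\alpha_n$ or $B$, and
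$$Y_S(t)=|S(F(t))|-\mathbb E|S(F(t))|,\qquad T_S(A)=\int_AY_S(t)\,dt .$$
We abbreviate $T_S(\{t:u(t)>\delta\})$ to $T_S(u>\delta)$, and similarly for other sets. The characteristic functions of $T_n$ and $T$ are $\varphi_n$ and $\varphi$.

In Sections 3 and 4 we assume $\Lambda_{p,\infty}(X)<\infty$ with $p>2$. Equivalently, $\operatorname{Leb}\{u>\delta\}\le C\delta^{-1/p}$ for $0<\delta\le1$. Put $\beta=1/2-1/p$ and $\gamma=2\beta$. Summation over dyadic levels of $u$ gives
$$\int_{u\le\delta}u^a\,dt\le C\delta^{a-1/p}\quad(a>1/p),\qquad\int_{u>\delta}u^a\,dt\le C\delta^{a-1/p}\log\frac2\delta\quad(a\le1/p). \tag{3.1}$$
Rosenthal's inequality gives $\|S(F(t))\|_r\le C(u^{1/2}+n^{1/r-1/2}u^{1/r})$ for $r\ge2$. By Minkowski's inequality, for fixed $r\in[2,p)$,
$$\|T_S(A)\|_r\le C\delta^\beta\qquad\text{if }A\subset\{u\le\delta\}\text{ and }\delta\ge1/n. \tag{3.2}$$

We use two couplings.

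GAUSSIAN APPROXIMATION [Komlós, Major and Tusnády (1975)]. For each $n$ one can construct $\alpha_n$ and $B$ so that, with absolute constants,
$$\Pr\{\sqrt n\,\|\alpha_n-B\|_\infty>C\log n+x\}\le Ce^{-cx},\qquad x>0. \tag{3.3}$$
In particular,
$$\|T_\alpha(u>\delta)-T_B(u>\delta)\|_2\le Cn^{-1/2}\delta^{-1/p}\log n. \tag{3.4}$$

POISSONIZATION. Let $\lambda\in[n,n+1]$. There is a process $\tilde S$ such that
$$\big\||S(F(t))|-|\tilde S(t)|\big\|_2\le Cn^{-1/4}\sqrt{u(t)}\qquad\text{if }u(t)\le n^{-1/2}. \tag{3.5}$$
Its restrictions to the two half-lines are independent. On each of them it has the law of $\lambda^{-1/2}M(\lambda u(\cdot))$ if $S=\alpha$, and of $W(u(\cdot))$ if $S=B$.

For $B$, this follows from $B(x)=W(x)-xW(1)$. For $\alpha$, replace the sample size by an independent Poisson variable $\Pi$ with mean $\lambda$. The centered count in a tail of probability $u$ then changes in $L_2$ by at most $(u\,\mathbb E|\Pi-n|)^{1/2}+u\sqrt\lambda\le Cn^{1/4}\sqrt u$.

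For complex variables we write $\operatorname{Cov}(\xi,\zeta)=\mathbb E\xi\zeta-\mathbb E\xi\,\mathbb E\zeta$.

**LEMMA 3.1** [after Newman (1980)]. *Let $\Phi,\Psi:L_1(\mathbb R)\to\mathbb C$ satisfy $|\Phi(x)-\Phi(y)|\le\int_A|x-y|$ and $|\Psi(x)-\Psi(y)|\le\int_{A'}|x-y|$. Then*
$$|\operatorname{Cov}(\Phi(S\circ F),\Psi(S\circ F))|\le4\operatorname{Leb}(A)\int_{A'}u\,dt .$$

PROOF. It suffices to treat real functionals, without the factor 4. Put $L(x)=\int_Ax$ and $L'(x)=\int_{A'}x$. Evaluated at $\alpha_n\circ F$, the functionals $L\pm\Phi$ and $L'\pm\Psi$ are nonincreasing in each $X_i$. By Harris's inequality,
$$\operatorname{Cov}(L+\Phi,L'\pm\Psi)+\operatorname{Cov}(L-\Phi,L'\mp\Psi)\ge0 .$$
Hence $|\operatorname{Cov}(\Phi,\Psi)|\le\operatorname{Cov}(L,L')\le\operatorname{Leb}(A)\int_{A'}u$. For $B$, let $n\to\infty$. By Theorems 2.1 and 2.4 of BGM, $\alpha_n\circ F$ converges in law in $L_1$ to $B\circ F$, together with the second moment of its norm. □

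The next lemma uses the evenness of $|x|$ to go below the error in (3.3).

**LEMMA 3.2.** *Let $1\le m\le n$, and let $\mu_1,\mu_2,\mu_3$ be measures of mass at most 1 on $\{u\ge m/n\}$. Put $V_S=(S\circ F)/\sqrt u$ and $z_S=(\int|V_S|\,d\mu_j)_{j\le3}$. Suppose that $H:\mathbb R^3\to\mathbb C$ is smooth, with all partial derivatives of orders 1 to 4 bounded by 1. Then, with $C$ absolute,*
$$|\mathbb EH(z_\alpha-\mathbb Ez_\alpha)-\mathbb EH(z_B-\mathbb Ez_B)|\le Cm^{-5/8}\log^2n .$$

PROOF. It suffices to prove the bound without the centerings. Applied to the coordinate functions, that bound also controls $\mathbb Ez_\alpha-\mathbb Ez_B$.

Let $\mu=\mu_1+\mu_2+\mu_3$, and take supremum norms over $\{u\ge m/n\}$. Fix a smooth even $\psi$ with $|\psi'|\le1$ and $\psi(x)=|x|$ for $|x|\ge1$. With $b=m^{-1/8}$, define
$$\Phi(x)=H\Big(\big(\textstyle\int b\,\psi(x/b)\,d\mu_j\big)_j\Big),\qquad\Psi(x)=H\Big(\big(\textstyle\int|x|\,d\mu_j\big)_j\Big)-\Phi(x).$$

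*The remainder $\Psi$.* The function $|x|-b\psi(x/b)$ is 2-Lipschitz, is bounded by $Cb$, and vanishes outside $[-b,b]$. Write $\Psi$ as the integral of $\nabla H$ along the segment joining the two arguments of $H$. With $\rho=\|x-y\|_\infty$, this gives
$$|\Psi(x)-\Psi(y)|\le C\rho\big(b+\mu\{|y|\le b+\rho\}\big).$$
Take $x=V_\alpha$ and $y=V_B$, coupled as in (3.3). For $\rho_0=Cm^{-1/2}\log n$ we have $\mathbb E\rho I_{\rho>\rho_0}\le1/n$. Each $V_B(t)$ is normal with variance at least $1/2$. Therefore
$$\mathbb E|\Psi(V_\alpha)-\Psi(V_B)|\le C\rho_0(b+\rho_0)+C/n\le Cm^{-5/8}\log^2n .$$

*The smooth part $\Phi$.* Write $V_\alpha=\sum_{i\le n}\xi_i$, with $\xi_i(t)=(I_{X_i\le t}-F(t))/\sqrt{nu(t)}$. In law, $V_B=\sum_{i\le n}\zeta_i$, with $\zeta_i$ i.i.d. centered Gaussian and independent of the sample. For $k=3,4$,
$$\mathbb E\int(|\xi_i|^k+|\zeta_i|^k)\,d\mu\le Cn^{-1}m^{1-k/2}.$$
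The chain rule and Hölder's inequality give
$$|\Phi^{(4)}(x)[y,y,y,y]|\le Cb^{-3}\!\int y^4d\mu,\qquad|\Phi^{(4)}(x)[y,y,y,y']|\le Cb^{-3}\|y'\|_\infty\!\int|y|^3d\mu .$$
Put $W_i=\sum_{j<i}\xi_j+\sum_{j>i}\zeta_j$ and $\Theta(x)=\mathbb E\,\Phi^{(3)}(x)[\xi_1,\xi_1,\xi_1]$. The first two moments of $\xi_i$ and $\zeta_i$ agree, so Taylor's formula yields
$$\mathbb E\Phi(W_i+\xi_i)-\mathbb E\Phi(W_i+\zeta_i)=\tfrac16\mathbb E\Theta(W_i)+O\big(b^{-3}(nm)^{-1}\big).$$

Since $\Phi$ is even, $\Theta$ is odd, and so it has mean zero at any centered Gaussian process. Its Lipschitz constant is at most $Cb^{-3}n^{-1}m^{-1/2}$. By (3.3) for $i-1$ observations, $W_i$ is within mean distance $Cm^{-1/2}\log n$ of a centered Gaussian process. Thus $|\mathbb E\Theta(W_i)|\le Cb^{-3}(nm)^{-1}\log n$. Summing over $i$ gives $Cm^{-5/8}\log n$. □

**LEMMA 3.3.** *If $X$ has infinite support, then for every $k$ there are $C_k,c_k>0$ such that $|\varphi_n(\theta)|\le C_k|\theta|^{-k}$ for $|\theta|\le c_k\sqrt n$. Consequently $|\varphi(\theta)|\le C_k|\theta|^{-k}$ for all $\theta$.*

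PROOF. Let $\mu$ be a finite nonzero measure on $(0,1)$, and let $\ell$ be an affine function with slope $L$. We first show that, with constants depending only on $\mu$,
$$\Big|\mathbb E\exp\Big(i\theta\int|\alpha_n+\ell|\,d\mu\Big)\Big|\le C(1+|L|)\,\theta^{-1/40},\qquad0<\theta\le c\sqrt n. \tag{3.6}$$

We may assume that $\theta$ is large. Let $m=\lceil n\theta^{-3/2}\rceil\le2n\theta^{-3/2}\le n/2$. Write $\alpha_n+\ell=V+y$, where $y(x)=n^{-1/2}\sum_{i\le m}(I_{U_i\le x}-x)$ is independent of $V$. The usual bound on binomial probabilities gives
$$\Pr\{|V(x)|\le a\}\le C(a+n^{-1/2})/\sqrt{x(1-x)}. \tag{3.7}$$
Also $\mathbb Ey(x)^2+n^{-1/2}\mathbb E|y(x)|\le3mx(1-x)/n$. So, at every $x$,
$$\mathbb E\big||V+y|-|V|-y\operatorname{sgn}V\big|\le2\,\mathbb E|y|I_{|V|\le|y|}\le Cm/n .$$
We may therefore replace $|V+y|$ by $|V|+y\operatorname{sgn}V$ in (3.6), at a cost of $C\theta^{-1/2}$.

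Given $V$, the integral $\int y\operatorname{sgn}V\,d\mu$ equals $n^{-1/2}\sum_{i\le m}f(U_i)$ plus a constant, where $f(z)=\int_{[z,1)}\operatorname{sgn}V\,d\mu$. Let $\sigma^2$ be the conditional variance of $f(U_1)$. Since $f$ is bounded and $\theta\le c\sqrt n$, the conditional characteristic function has modulus at most
$$\exp(-c\theta^2\sigma^2m/n)\le\exp(-c\theta^{1/2}\sigma^2).$$

By repeated bisection, choose $x_0\in(0,1)$ with $\mu(x_0-\rho,x_0+\rho)\ge c\rho$ for all small $\rho$. Suppose that $V$ has constant nonzero sign on $[x_0-2\rho,x_0+2\rho]$. Then the values of $f$ on the two outer quarters of this interval differ by at least $c\rho$, so $\sigma^2\ge c\rho^4$.

The empirical process has stationary increments, and $\alpha_n(x)/(1-x)$ is a martingale. Doob's inequality thus gives
$$\mathbb E\sup_{|x-x_0|\le2\rho}|V(x)-V(x_0)|\le C(1+|L|)\sqrt\rho .$$
By this and (3.7) with $a=\rho^{1/4}$, the sign condition fails with probability at most $C(1+|L|)\rho^{1/4}+Cn^{-1/2}$. Taking $\rho=\theta^{-1/10}$ proves (3.6).

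Now $Z_n/\sqrt n=\int_0^1|\alpha_n|\,dQ$, and $dQ$ has infinite support. Choose $40k$ open intervals $I_j$ of positive $dQ$-measure, with disjoint closures contained in $(0,1)$. Condition on the numbers $n_j$ of points $U_i$ in these intervals and on the points outside them. The integrals over the $I_j$ become independent, and the rest of the integral is fixed.

After $I_j$ is rescaled to $(0,1)$, the process on it has the law of $\sqrt{n_j/n}\,(\alpha_{n_j}+\ell_j)$. Here $\ell_j$ is affine with slope $L_j=(n_j-n|I_j|)/\sqrt{n_j}$. Outside an event of probability $Ce^{-cn}$, we have $n_j\ge n|I_j|/2$ for all $j$. On that set the $L_j$ have bounded moments of every order. Multiplying the bounds (3.6) and taking expectations gives the bound on $\varphi_n$. The bound on $\varphi$ follows from (1.1). □

## 4. The expansion and the upper bound

Let $2<p\le4$, so that $\beta\le1/4\le1/p$. Put
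$$\varepsilon=(p-2)\beta/16\le1/32,\qquad\delta=n^{-1+\varepsilon},\qquad\vartheta=1+|\theta| .$$
We first show that the region $u>\delta$ does not contribute to the leading error.

**LEMMA 4.1.** $\big|\mathbb Ee^{i\theta T_\alpha(u>\delta)}-\mathbb Ee^{i\theta T_B(u>\delta)}\big|\le C|\theta|\vartheta^5n^{-\gamma-\varepsilon/20}$.

PROOF. Order the line by decreasing values of $u$, breaking ties by position. Let $A_t$ be the set of points that precede $t$. By Fubini's theorem, $T_S(u>\delta)^k=k\int_{u>\delta}Y_S(t)T_S(A_t)^{k-1}dt$. Summing the exponential series gives
$$\mathbb Ee^{i\theta T_S(u>\delta)}=1+i\theta\int_{u>\delta}\mathbb E\big[e^{i\theta T_S(A_t)}Y_S(t)\big]\,dt. \tag{4.1}$$

Fix $t$ with $u=u(t)>\delta$. We take $t<0$, so that $F(t)=u$; the other case is symmetric. Set $A^0=A_t$. For $j\ge1$, set $w_j=2^{j-1}n^{\varepsilon/4}u$ and $A^j=\{t':u(t')>w_j\}$. Put
$$E_{S,j}=e^{i\theta T_S(A^j)}-e^{i\theta T_S(A^{j+1})},\qquad d_j=\big|\mathbb E[E_{\alpha,j}Y_\alpha(t)]-\mathbb E[E_{B,j}Y_B(t)]\big| .$$
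The set $A^j$ is empty once $w_j\ge1/2$. Since $\mathbb EY_S(t)=0$, the integrands in (4.1) for $\alpha$ and $B$ differ by at most $\sum_{j\ge0}d_j$.

*The term $j=0$.* Take $c_1=C$ and $c_2=C(w_1\wedge1)^\beta$. Let $\mu_1$ have density $\sqrt{u(\cdot)}/c_1$ on $A^1$, let $\mu_2$ have density $\sqrt{u(\cdot)}/c_2$ on $A^0\setminus A^1$, and let $\mu_3$ be the unit mass at $t$. By (3.1), these measures satisfy the hypothesis of Lemma 3.2 with $m=nu$. We have
$$E_{S,0}Y_S(t)=\sqrt u\,H(z_S-\mathbb Ez_S),\qquad H(z)=e^{i\theta c_1z_1}(e^{i\theta c_2z_2}-1)z_3 .$$

Where $nu(t')\ge1$, we have $\mathbb Ee^{|V_S(t')|}\le C$. By Jensen's inequality, the coordinates of $z_S$ have bounded exponential moments. So we may cut $H$ off smoothly at $|z|\asymp\log^2n$, changing the expectations by $O(n^{-2})$. The derivatives of orders 1 to 4 are then at most $C\vartheta^5c_2\log^4n$. Lemma 3.2 gives
$$d_0\le C\vartheta^5n^{\varepsilon/16}u^{\beta+1/2}(nu)^{-5/8}\log^6n. \tag{4.2}$$

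*The terms $j\ge1$.* Let $w=w_j<1/2$ and $r=u/w\le1/2$. The variable $E_{S,j}$ depends only on the restriction of $S$ to $(w,1-w)$. By the Markov property,
$$\mathbb E[E_{S,j}Y_S(t)]=\operatorname{Cov}\big(E_{S,j},g_S(S(w))\big),\qquad g_S(x)=\mathbb E\big[|S(u)|\;\big|\;S(w)=x\big].$$
Interpolate $g_\alpha$ linearly between the points $x_k=(k-nw)/\sqrt n$. Let $\mathcal N$ be the standard normal cdf. For $x_k<x<x_{k+1}$,
$$g_\alpha'(x)=r\int_0^1\big(1-2\Pr\{\operatorname{Bin}(k,r)\le nu-y\}\big)dy,\qquad g_B'(x)=r\Big(2\mathcal N\Big(\frac{rx}{\sqrt{u(1-r)}}\Big)-1\Big).$$
It follows that
$$|g_\alpha'(x)-g_B'(x)|\le Cr\Big((nu)^{-1/2}+\Big|\frac k{nw}-1\Big|\Big)\le Cr(nu)^{-1/2}\Big(1+\frac{|x|}{\sqrt w}\Big).$$
Indeed, the first inequality is trivial if $|k/(nw)-1|>1/2$. Otherwise it follows from the Berry–Esseen theorem, the relation $kr-nu=r\sqrt n\,x+O(1)$, and the bound $\sup_z|\mathcal N(az)-\mathcal N(z)|\le C|a-1|$ for $1/2\le a\le2$.

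Since $\|\alpha(w)\|_4\le C\sqrt w$, the standard deviation of $(g_\alpha-g_B)(\alpha(w))$ is at most $C\sqrt{r/n}$. The function $g_B$ is $r$-Lipschitz. So $g_B(B(w))$ has standard deviation at most $r\sqrt w$, and under the coupling (3.3),
$$\|g_B(\alpha(w))-g_B(B(w))\|_2\le Crn^{-1/2}\log n .$$
By (3.2) and (3.4),
$$\|E_{\alpha,j}\|_2\le C|\theta|w^\beta,\qquad\|E_{\alpha,j}-E_{B,j}\|_2\le C|\theta|n^{-1/2}w^{-1/p}\log n .$$
In the covariance, replace successively $g_\alpha$ by $g_B$, $\alpha(w)$ by $B(w)$, and $E_{\alpha,j}$ by $E_{B,j}$. The Cauchy–Schwarz inequality gives $d_j\le C|\theta|n^{-1/2}\sqrt u\,w_j^{-1/p}\log n$. Hence
$$\sum_{j\ge1}d_j\le C|\theta|n^{-1/2-\varepsilon/16}u^\beta\log n. \tag{4.3}$$

Integrate (4.2) and (4.3) over $\{u>\delta\}$, using (3.1) and $\beta-1/p=\gamma-1/2\le0$. The result is at most
$$C\vartheta^5\delta^\gamma\big(n^{\varepsilon/16}(n\delta)^{-5/8}+n^{-\varepsilon/16}(n\delta)^{-1/2}\big)\log^7n\le C\vartheta^5n^{-\gamma-\varepsilon/16}\log^7n .$$
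With (4.1), this proves the lemma. □

**PROPOSITION 4.2.** *For $\lambda\in[n,n+1]$ and all $\theta$,*
$$\big|\varphi_n(\theta)-\varphi(\theta)\big(1-\tfrac12\theta^2v(\lambda)\big)\big|\le C|\theta|\vartheta^5n^{-\gamma-\varepsilon/20}.$$

PROOF. Let $\delta_1=n^{-1+4\varepsilon}$, $\delta_2=n^{-1/2}$ and $r=1+p/2$. Then $2<r\le3$, $r<p$, and
$$\delta_1^\gamma\le n^{-\gamma+2\varepsilon},\qquad\delta_2^{(r-2)\beta}=n^{-4\varepsilon},\qquad\delta^{1-1/p}\delta_1^{-1/p}\le n^{-\gamma-\varepsilon/4},\qquad\delta_1^{1-1/p}\delta_2^{-1/p}\le n^{-\gamma-\varepsilon}. \tag{4.4}$$
For either choice of $S$, put
$$J_0=T_S(u\le\delta),\quad J_1=T_S(\delta<u\le\delta_1),\quad I_1=T_S(u>\delta_1),\quad I_2=T_S(u>\delta_2).$$
Let $e_2(x)=e^{ix}-1-ix$ and $\Xi=e_2(\theta(J_0+J_1))-e_2(\theta J_1)$. Then
$$\mathbb Ee^{i\theta T_S(\mathbb R)}-\mathbb Ee^{i\theta T_S(u>\delta)}=i\theta\,\mathbb E[e^{i\theta I_1}J_0]+\mathbb E[e^{i\theta I_1}\Xi]. \tag{4.5}$$
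Lemma 3.1 and (3.1) give
$$|\theta\,\mathbb E[e^{i\theta I_1}J_0]|\le C\theta^2\delta^{1-1/p}\delta_1^{-1/p},\qquad|\operatorname{Cov}(e^{i\theta I_2},\Xi)|\le C\theta^2\delta_1^{1-1/p}\delta_2^{-1/p}.$$
We have $|\Xi|\le C\theta^2(J_0^2+J_1^2)$, $|e^{ix}-1|\le2|x|^{r-2}$ and $|e_2(x)+x^2/2|\le|x|^r$. So Hölder's inequality and (3.2) give
$$\mathbb E\big|(e^{i\theta I_1}-e^{i\theta I_2})\Xi\big|+\big|\mathbb E\Xi+\tfrac12\theta^2m_S\big|\le C|\theta|^r\delta_1^\gamma\delta_2^{(r-2)\beta},$$
where $m_S=\mathbb E(J_0^2+2J_0J_1)=O(\delta_1^\gamma)$. By (3.2) and (3.4), $|\mathbb Ee^{i\theta I_2}-\varphi(\theta)|\le C|\theta|n^{-4\varepsilon}$. In view of (4.4), the quantity in (4.5) equals
$$-\tfrac12\theta^2\varphi(\theta)m_S+O\big(\theta^2\vartheta n^{-\gamma-\varepsilon/4}\big). \tag{4.6}$$

It remains to identify $m_\alpha-m_B$. The number $m_S$ is the integral of $\mathbb E[Y_S(t)Y_S(t')]$ over
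$$\Omega=\{(t,t'):u(t)\wedge u(t')\le\delta,\ u(t)\vee u(t')\le\delta_1\}.$$
By (3.5) and (3.1), replacing $S\circ F$ by $\tilde S$ changes $m_S$ by $O(n^{-1/4}\delta_1^\gamma)$. After this replacement, $m_\alpha-m_B$ is the integral defining $v(\lambda)$, restricted to $\Omega$. By Proposition 2.1(a), the complement of $\Omega$ contributes at most
$$Cn^{-1}\delta^{-2/p}+C\delta^{1-1/p}\delta_1^{-1/p}\le Cn^{-\gamma-\varepsilon/4}.$$
Thus $m_\alpha-m_B=v(\lambda)+O(n^{-\gamma-\varepsilon/4})$. Subtract the two versions of (4.6) and apply Lemma 4.1. □

PROOF OF THEOREM 1.2. (a) Lemma 3.3 gives the smoothness of $G$. By Proposition 2.1(a),
$$|v(\lambda)|\le C\iint\min\big(\lambda^{-1},(|t|\vee|t'|)^{-p}\big)\,dt\,dt'\le C\lambda^{-\gamma}. \tag{4.7}$$
The function $G+\frac12v(\lambda)G''$ has a uniformly bounded derivative. Esseen's smoothing inequality [Feller (1971), Section XVI.3] therefore bounds the left side of (1.2) by
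$$C\int_{|\theta|\le c\sqrt n}\big|\varphi_n(\theta)-\varphi(\theta)(1-\tfrac12\theta^2v(\lambda))\big|\,\frac{d\theta}{|\theta|}+\frac C{\sqrt n}.$$
By Proposition 4.2, the range $|\theta|\le n^{\varepsilon/240}$ contributes $O(n^{-\gamma-\varepsilon/40})$, and $\varepsilon/40=\eta(p)$. By Lemma 3.3, with $k$ large and $c=c_k$, the remaining range contributes $O(n^{-1/2})$.

(b) In the definition of $v(n)$, rescale both variables by $n^{1/p}$. The kernel $D$ is continuous, and (4.7) provides an integrable majorant. Hence $n^\gamma v(n)\to K_p(c_+^{2/p}+c_-^{2/p})$. Since $\gamma<1/2$, the stated limit follows from (1.2). Finally, a change of variables and Proposition 2.1(b) give
$$K_p=\frac2{p^2}\int_0^1r^{-1/p}\int_0^\infty\bar D(rt,t)\,t^{\gamma-1}\,dt\,dr>0. \qquad\square$$

PROOF OF SUFFICIENCY IN THEOREM 1.1. If the support is infinite, use Theorem 1.2(a).

If the support is finite, $Z_n/\sqrt n$ is a norm of a normalized sum of bounded i.i.d. vectors in some $\mathbb R^d$, with nonsingular covariance. The multivariate Berry–Esseen theorem bounds the error of Gaussian approximation by $O(n^{-1/2})$, uniformly over convex sets [Bentkus (2003)]. Thus $\Delta_n^0=O(n^{-1/2})$. The $L_1$ distance between the cdf's of $\alpha_n(x)$ and $B(x)$ is $O(n^{-1/2})$ [Esseen (1958)], so the two centerings differ by $O(n^{-1/2})$. A norm of a nonsingular Gaussian vector has a bounded density, as polar coordinates show. Hence $\Delta_n=O(n^{-1/2})$. □

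## 5. The lower bound

In this section we assume only that $\mathbb EX^2<\infty$. We first show that any polynomial rate forces a little more integrability, so that Theorem 1.2 can be applied.

**LEMMA 5.1.** *If $\Pr\{T_n>n^{a/4}\}=O(n^{-a})$ for some $a>0$, then $\Lambda_{q,\infty}(X)<\infty$ for some $q>2$.*

PROOF. Let $Z_n^{(i)}$ be the value of $Z_n$ when $X_i$ is replaced by $0$. Since $|Z_n-Z_n^{(i)}|\le|X_i|$, the variables $(Z_n^{(i)}-\mathbb EZ_n)/\sqrt n$ are stochastically bounded.

For $k,x\ge0$ we have $|k+1-x|-|k-x|\ge1-2(x\wedge1)$. Apply this, with $x=nu(t)$, to the tail counts at the points $t$ between $0$ and $X_i$. Since $u(t)\le\mathbb EX^2/t^2$, we get
$$Z_n\ge Z_n^{(i)}+|X_i|-2\int(nu\wedge1)\,dt\ge Z_n^{(i)}+|X_i|-C\sqrt n .$$
Let $y=2n^{1/2+a/4}$. The $n$ events
$$\Big\{|X_i|>y,\ \max_{j\ne i}|X_j|\le y,\ Z_n^{(i)}-\mathbb EZ_n>-y/4\Big\}$$
are disjoint. For large $n$, each of them implies $T_n>n^{a/4}$. By independence, each has probability at least $\frac12\Pr\{|X|>y\}$. So $\Pr\{|X|>y\}=O(n^{-1-a})$, and we can take $q=(1+a)/(1/2+a/4)>2$. □

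The next lemma rules out cancellation in $v$, however irregular the tails are.

**LEMMA 5.2.** *Let $2<q\le4$ and $\gamma_0=1-2/q$. There is $\tau=\tau(q)\in(0,1/4)$ with the following property. Suppose that $\Lambda_{q',\infty}(X)<\infty$ for all $q'\in(2,q)$. Suppose also that, for some $\gamma_1\in[\gamma_0,\gamma_0+\tau/2]$,*
$$v(\lambda)\le C\lambda^{-\gamma_1}\qquad\text{for all }\lambda>0 .$$
*Then $\Lambda_{2/(1-\gamma_1),\infty}(X)<\infty$.*

PROOF. Let $0<\tau<\gamma_0/2$ and $L>0$, and put $\omega(\lambda)=\min(\lambda/L,L/\lambda)^\tau$. The hypothesis gives
$$I:=\int_0^\infty v(\lambda)\lambda^{\gamma_0-1}\omega(\lambda)\,d\lambda\le C_\tau L^{\gamma_0-\gamma_1}. \tag{5.1}$$
We now bound $I$ from below. For $j\ge1$, define $\ell_j$ and $a_j\ge0$ by
$$\ell_j=\operatorname{Leb}\{2^{-j-1}<u\le2^{-j}\},\qquad a_j^2=2^{-j(1-\gamma_0)}\omega(2^j)\ell_j^2 .$$
Since $\ell_j=O(2^{j/q'})$ for every $q'<q$, we have $\sum a_j^2<\infty$.

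For a pair $(t,t')$, let $u_-$ and $u_+$ be the smaller and the larger of $u(t)$ and $u(t')$. Pairs with $u_-=0$ contribute nothing and are omitted. Put $r=u_-/u_+$, and let $\nu$ be the measure on $\{tt'>0\}$ with density $u_-^{1-\gamma_0}\omega(1/u_-)$. With absolute constants,
$$\nu(\mathbb R^2)\le C\sum_{j\ge k}2^{-(j-k)(1-\gamma_0-\tau)/2}a_ja_k\le C\sum_ja_j^2,\qquad\int r^{\gamma_0}d\nu\ge c\sum_ja_j^2. \tag{5.2}$$
For the last inequality, keep only the pairs of the same sign in the same level $j$. They have Lebesgue measure at least $\ell_j^2/2$, and $r\ge1/2$ on them.

The substitution $s=\lambda u_-$ gives
$$I=\int\bigg[\int_0^\infty\bar D(s,s/r)\,s^{\gamma_0-1}\,\frac{\omega(s/u_-)}{\omega(1/u_-)}\,ds\bigg]d\nu .$$
Fubini's theorem applies because $|\bar D(s,s/r)|\le C\min(1,1/s)$ and $\nu$ is finite. Without the ratio of weights, the inner integral is at least $r^{\gamma_0}/100$, by Proposition 2.1(b). The ratio changes it by at most
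$$e(\tau)=C\int_0^\infty\min(1,1/s)\big(\max(s,1/s)^\tau-1\big)s^{\gamma_0-1}\,ds,$$
which tends to $0$ with $\tau$.

By (5.2), we can fix $\tau=\tau(q)$ so small that $I\ge c\sum_ja_j^2$ for all $L$. Taking $L=2^j$ in (5.1), we get $\ell_j^2\le C2^{j(1-\gamma_1)}$ for all $j$. This is the asserted tail bound. □

PROOF OF NECESSITY IN THEOREM 1.1. Suppose that $\Delta_n=O(n^{-\gamma})$, where $\gamma=1-2/p\le1/2$. We may assume that $X$ is unbounded. Since $T$ has all moments, Lemma 5.1 applies with $a=\gamma$. Therefore
$$q:=\sup\{q'\le p:\Lambda_{q',\infty}(X)<\infty\}>2 .$$
Put $\gamma_0=1-2/q$. Since $\eta$ is continuous and positive, there is $q'\in(2,q)$ with $\gamma':=1-2/q'+\eta(q')>\gamma_0$.

Apply (1.2) with $q'$ in place of $p$. As $\|G''\|_\infty>0$, we obtain
$$|v(\lambda)|\le C\big(\Delta_n+n^{-\gamma'}+n^{-1/2}\big)\le C\lambda^{-(\gamma\wedge\gamma')},\qquad\lambda\in[n,n+1].$$
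Moreover, $v$ is bounded on $(0,\infty)$, because $|v|\le C\iint u(t)\wedge u(t')\,dt\,dt'<\infty$. So the bound on $v$ required in Lemma 5.2 holds for every $\gamma_1\in[\gamma_0,\gamma\wedge\gamma']$.

If $q<p$, we can take $\gamma_1$ slightly larger than $\gamma_0$, and the lemma contradicts the definition of $q$. Hence $q=p$. The lemma with $\gamma_1=\gamma$ now gives $\Lambda_{p,\infty}(X)<\infty$. □

## 6. The uncentered distance

Without centering, the leading error is the bias
$$b_n=\int\big(\mathbb E|B(F(t))|-\mathbb E|\alpha_n(F(t))|\big)\,dt .$$
Its Poisson counterpart is
$$b(\lambda)=\int\big(\kappa\sqrt{u}-\lambda^{-1/2}\mathbb E|M(\lambda u)|\big)\,dt .$$

PROOF OF COROLLARY 1.3. Suppose that $\Lambda_{q,\infty}(X)<\infty$ for some $q>2$, and put $\beta_q=1/2-1/q$. By Section 4, $G$ has a bounded density. Thus $\sup_x|G(x+b)-G(x)|\asymp|b|$ for $|b|\le1$, the lower bound holding for any cdf. Also $b_n\to0$, by dominated convergence. Hence
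$$c|b_n|-\Delta_n\le\Delta_n^0\le C|b_n|+\Delta_n,\qquad\Delta_n=O\big(n^{-(2\beta_q\wedge1/2)}\big), \tag{6.1}$$
where the last bound is Theorem 1.1.

By Lemma 2.2(a), the integrand of $b(\lambda)$ is $O(\sqrt u\wedge\lambda^{-1/2})$. So $b(\lambda)$ is bounded and is $O(\lambda^{-\beta_q})$.

Let $\lambda\in[n,n+1]$. On $\{u>n^{-3/4}\}$, the integrands of $b_n$ and $b(\lambda)$ are both $O(n^{-1/2}\log n)$; for $b_n$ this follows from (3.3). On the complement they differ by at most $Cn^{-1/4}\sqrt u$, by (3.5). Using (3.1), we get
$$b_n=b(\lambda)+O\big(n^{-\beta_q-1/(5q)}\big). \tag{6.2}$$
Taking $q=p$ proves sufficiency.

For necessity, note that
$$\int_0^Lb(\lambda)\lambda^{-1/2}d\lambda=\int\Upsilon(Lu(t))\,dt,\qquad\Upsilon(y)=\int_0^y\big(\kappa x^{-1/2}-h(x)\big)dx .$$
For $y\le1$, we have $\Upsilon(y)=2\kappa\sqrt y-2(1-e^{-y})\ge(2\kappa-\sqrt2)\sqrt y$. For $y\ge1$, Lemma 2.2(a) gives $\Upsilon(y)\ge2\kappa-\sqrt2-\kappa/11>1/10$. Therefore
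$$\operatorname{Leb}\{u\ge1/L\}\le10\int_0^Lb(\lambda)\lambda^{-1/2}d\lambda. \tag{6.3}$$

Assume now that $\Delta_n^0=O(n^{-\beta_p})$. Since $T_n\le Z_n/\sqrt n$, Lemma 5.1 gives $\Lambda_{q,\infty}(X)<\infty$ for some $q\in(2,p]$. By (6.1) and (6.2), $b(\lambda)=O(\lambda^{-\beta_{q'}})$, where $q'$ is defined by
$$\beta_{q'}=\min\big(\beta_p,\ 2\beta_q,\ \beta_q+1/(5p)\big).$$
By (6.3), $\Lambda_{q',\infty}(X)<\infty$. Repeating this step finitely many times, we reach $q'=p$. □
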